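# Inputs can amplify but not create mean-field chaos in balanced threshold-linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying input is usually studied as a means of suppressing chaos in random rate networks. We ask how large an input can make the largest Lyapunov exponent $\lambda_1$. We work in the non-stationary dynamic mean-field theory of balanced threshold-linear networks with gain $g$, and allow any input that is independent of the random couplings and keeps the activity bounded. For $g\le\sqrt2$ we prove that constant input maximizes $\lambda_1$, so no such input creates chaos. For $g\ge\sqrt2$ we prove that $\lambda_1\le2\log g$. As $g\to\infty$, this bound is attained to leading order by an input common to all neurons, whereas stationary states under constant input have $\lambda_1\le(1+o(1))\log g$. At large gain, sinusoidal input with independent phases also raises the stationary exponent, over a range of amplitudes and frequencies.

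## Introduction

Random rate networks become chaotic when their couplings are sufficiently heterogeneous [1]. Noise and periodic stimuli can remove this chaos [2–4], and the theory of this effect now covers partially driven networks and colored noise [5, 6].

Chaos also occurs in balanced networks, where strong inhibition cancels a large external drive [7, 8]. With threshold-linear neurons and constant drive, it begins at gain $g=\sqrt2$ [7]. Engelken, Ingrosso, Khajeh, Goedeke and Abbott [9] introduced a non-stationary dynamic mean-field theory (DMFT) for these networks and compared common with independent sinusoidal input. In their examples both inputs lower the largest Lyapunov exponent, at very different amplitudes.

Must an input lower the exponent at all? In sigmoidal or gated networks it need not, since static input can move neurons to a more sensitive operating point [10, 11]. Threshold-linear networks are scale invariant, and the level of a constant positive drive has no effect on their exponent. A structured input, however, changes which neurons are active and when. The standard bound $\lambda_1\le g\sqrt{\langle\phi'^2\rangle}-1$ for stationary activity [4, 6] does not settle the question. Its right side depends on the input, and without further information it gives only $\lambda_1\le g-1$.

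Here we maximize the mean-field exponent over inputs of arbitrary waveform and arbitrary correlation across neurons. We require that the input be independent of the couplings and that the activity stay bounded. We find the maximum exactly for $g\le\sqrt2$, where constant input attains it. We find it to leading order for $g\to\infty$, where it is asymptotically at least twice the stationary value for constant input. We also show that at large gain the independent sinusoidal input of [9] can itself amplify chaos.

## Results

We use the model of [9], with the neuronal time constant set to one:

$$\dot h_i=-h_i+\sum_{j=1}^NJ_{ij}\phi(h_j)+\sqrt N I_0+\delta I_i(t),\qquad \phi(x)=\max(x,0).\tag{1}$$

The couplings are independent Gaussians with mean $-J_0/\sqrt N<0$ and variance $g^2/N$.

In DMFT a representative neuron has current $h=m+v+\tilde h$. Angular brackets denote expectations, and $\nu=\langle\phi(h)\rangle$ is the population rate. The mean current $m$ and the filtered neuron-specific input $v$ obey

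$$\dot m=-m+\sqrt N(I_0-J_0\nu)+\langle\delta I\rangle,\qquad \dot v=-v+\delta I-\langle\delta I\rangle.\tag{2}$$

As in [9], $N$ remains in Eq 2 as a parameter. Common input corresponds to $v=0$.

The recurrent part $\tilde h$ is a centered Gaussian process independent of $v$. This is where independence of input and couplings enters. Define

$$C(t,s)=e^{t+s}\langle\tilde h(t)\tilde h(s)\rangle,\qquad Q(t,s)=e^{t+s}\langle\phi(h(t))\phi(h(s))\rangle,$$

and $P(t,s)=\Pr(h(t)>0,\ h(s)>0)$. In integral form, the autocorrelation equation and the two-replica equation of [9] are

$$C(t,s)=\sigma_0^2+g^2\int_{t_0}^t\!\int_{t_0}^sQ,\qquad K(t,s)=1+g^2\int_0^t\!\int_0^sPK.\tag{3}$$

Either $t_0=0$ and $\sigma_0^2$ is the initial variance, or $t_0=-\infty$ and $\sigma_0=0$. The second case includes the stationary solutions. The mean square of a random infinitesimal perturbation applied at time zero grows by the factor $e^{-2t}K(t,t)$, so

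$$\lambda_1=-1+\limsup_{t\to\infty}\frac{\log K(t,t)}{2t}.\tag{4}$$

A **state** is a solution of Eq 3 in which $m+v$ is mean-square continuous, $C(0,0)>0$, and $\langle\phi(h(t))^2\rangle$ is bounded in time. We take Eqs 2–4 as definitions, and "chaos" means $\lambda_1>0$. Our upper bounds do not use Eq 2, so they hold for any depth of balance. All proofs are in Materials and Methods.

### Below the transition, constant input is the least stable

Let $Z$ be standard normal, $H(b)=\Pr(Z>b)$, and $M_n(b)=\langle\phi(Z-b)^n\rangle$ for $n\ge1$. For $g\le\sqrt2$, let $b_g\le0$ solve $g^2M_2(b_g)=1$. Put

$$p_g=\begin{cases}H(b_g),&g\le\sqrt2,\\ 1/(\sqrt2\,g),&g\ge\sqrt2.\end{cases}$$

Write $p(t)=P(t,t)$ for the fraction of active neurons.

**Theorem 1.** *Every state satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^Tp(t)\,dt\le p_g,\qquad \lambda_1\le g\sqrt{p_g}-1.$$

*For $g\le\sqrt2$, the fixed point under constant positive input attains both bounds. In particular, every state has $\lambda_1<0$ if $g<\sqrt2$, and $\lambda_1\le0$ if $g=\sqrt2$.*

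An input can activate nearly all neurons for a while. Because rates are nonnegative, a sustained excess over $p_g$ would make the recurrent variance grow exponentially.

### Above the transition, the exponent has a logarithmic ceiling

**Theorem 2.**

*(a) For $g\ge\sqrt2$, every state satisfies $\lambda_1\le2\log g$.*

*(b) For $g\ge e^5$, every stationary state with $\delta I=0$ satisfies*

$$\lambda_1\le\log g+\sqrt{2\log g}.$$

Part (b) applies to the chaotic state of [7]. The constant in (a) has a simple interpretation. At large gain the threshold lies about $b=2\sqrt{\log g}$ standard deviations above the mean current. An active neuron transmits perturbations with slope one, but its mean squared rate is only about $2/b^2$ in these units. Perturbations can therefore grow up to $b^2/2$ times faster than the activity, whose growth must be offset by the unit leak.

### Common input reaches the ceiling

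**Theorem 3.** *For all sufficiently large $g$ there is a state with $v=0$ and $t_0=0$ such that $m$ is bounded and Lipschitz, $\nu$ is bounded away from zero, and*

$$\lambda_1=(2-o(1))\log g\qquad(g\to\infty).$$

*It is produced by the bounded common input $\sqrt NI_0+\delta I=\dot m+m+\sqrt NJ_0\nu$. For fixed $g$ and large $N$, this input is positive at all times.*

The input moves the threshold through a staircase of levels. Each higher level selects a much smaller set of neurons and is held correspondingly longer. The rate patterns at different levels are nearly orthogonal, so a single common signal acts as though it addressed many separate groups in turn.

### Independent sinusoidal input can amplify chaos

Now let $\delta I_i=I_1\sin(2\pi ft+\theta_i)$ with independent uniform phases. We measure $I_1$ in units of the population rate, which equals $I_0/J_0$ in the balanced limit.

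**Theorem 4.** *Fix $f>0$, $\nu>0$ and $2<\gamma<3$, and set $I_1=g^\gamma\nu$. Stationary states with population rate $\nu$ exist. Uniformly over all of them, as $g\to\infty$,*

$$\lambda_1\ge\Big[\tfrac32(3-\gamma)\tanh\tfrac1{2f}-o(1)\Big]\log g.$$

Take $f=0.2$, a frequency used in [9], and $\gamma=2.1$. The limiting coefficient then exceeds $1.33$, while by Theorem 2(b) it is at most $1$ without modulation. Thus at large gain the stationary exponent is not a decreasing function of $I_1$.

### Excitatory-inhibitory networks

Consider finitely many populations, and let $g_{kl}^2$ be the summed variance of the couplings from population $l$ to a neuron in population $k$ [7]. In Eq 3, the terms $g^2Q$ and $g^2PK$ become $\sum_lg_{kl}^2Q_l$ and $\sum_lg_{kl}^2P_lK_l$. We impose the conditions for a state on each population and use $\max_kK_k$ in Eq 4.

**Theorem 5.** *Let $g^2$ be the spectral radius of $(g_{kl}^2)$. For any mean couplings, every state satisfies $\lambda_1\le\frac12(g/\sqrt2-1)$.*

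## Discussion

The effect of input differs between weak and strong coupling. Below the transition, no waveform and no correlation structure makes a state less stable than the fixed point. Far above it, suitable inputs make the network more chaotic. Correlations raise the amplitude needed to suppress chaos [9], but to leading order they do not limit how much chaos an input can evoke.

These are statements about the mean-field equations, in which the large-network limit precedes the long-time limit. They do not address finite networks at infinite time, or instabilities of population averages, which the two-replica equation does not measure. They also exclude inputs tuned to the couplings. For example, the input $\mathbf1-J\mathbf1$ creates a fixed point with all neurons active, which in a large network is unstable for $g>1$.

Theorems 3 and 4 are asymptotic, and we have not determined the gain at which amplification begins. We do not know whether constant input stops being the maximizer immediately above $\sqrt2$, or whether a common sinusoid can amplify chaos.

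## Materials and Methods

Write $\Sigma_t=\sqrt{C(t,t)}$ and $\sigma_t=e^{-t}\Sigma_t$. Let $\rho(t,s)=C(t,s)/(\Sigma_t\Sigma_s)$ be the correlation coefficient and $\beta_t=-(m(t)+v(t))/\sigma_t$ the normalized threshold. In every state $\sigma_t$ is bounded. Since $Q\ge0$, the function $C$ is nondecreasing in each argument. Hence

$$\rho(t,s)\ge\Sigma_s/\Sigma_t>0\qquad(0\le s\le t).\tag{5}$$

### Gaussian estimates

Let $\varphi$ be the standard normal density. The ratio $H/\varphi$ is decreasing. For $b>0$ it is at most $1/b$, and it is asymptotic to $1/b$. In particular,

$$H(b')\le H(b)e^{-(b'^2-b^2)/2}\qquad(b'\ge b).\tag{6}$$

With $M_0=H$, integration by parts gives $M_{n+1}+bM_n=nM_{n-1}$ for $n\ge1$. Therefore $b^2M_2=2(H-M_2)-bM_3$, and $bM_3\le3M_2$. For $b>0$ we obtain

$$M_n(b)\le\frac{n!\,H(b)}{b^n},\qquad M_2(b)\ge\frac{2H(b)}{b^2+5}.\tag{7}$$

For standard normals $Z_1,Z_2$ with correlation $\rho\in[0,1]$, put

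$$F(\beta,\beta';\rho)=\langle\phi(Z_1-\beta)\phi(Z_2-\beta')\rangle,\qquad \Pi(\beta,\beta';\rho)=\Pr(Z_1>\beta,\ Z_2>\beta').$$

Price's theorem [12] gives $\partial_\rho F=\Pi$. Conditioning on $v$, we have $Q=\Sigma_t\Sigma_s\langle F\rangle$ and $P=\langle\Pi\rangle$, with arguments $(\beta_t,\beta_s;\rho(t,s))$.

**Lemma 1.**

*(a) Let $b\le0$ and $B(\beta)=F(\beta,b;1)$. Then $F(\beta,b;\rho)\ge\rho B(\beta)$, and*

$$B(\beta)\ge M_2(b)+\frac{M_1(b)}{\varphi(b)}\big(H(\beta)-H(b)\big).$$

*(b) For all $\beta,\beta'$ and all $b\ge0$,*

$$\rho\Pi\le\frac{b^2+5}2F+\rho H(b),\qquad 2\rho\Pi^2\le F.$$

*(c) If $\beta\to\infty$ and $\beta^2(1-\rho)\to0$, then $\Pi(\beta,\beta;\rho)\sim H(\beta)$ and $F(\beta,\beta;\rho)\sim2H(\beta)/\beta^2$.*

*Proof.* (a) For $\rho<1$, Gaussian integration by parts gives

$$F=\rho\Pi-b\langle\phi(Z_1-\beta)1_{Z_2>b}\rangle+\varphi(b)\langle\phi(Z_1-\beta)\mid Z_2=b\rangle\ge\rho\,\partial_\rho F.$$

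So $F/\rho$ is nonincreasing in $\rho$, which proves the first claim.

The derivative $dB/dH=-B'(\beta)/\varphi(\beta)$ equals $M_1(b)/\varphi(\beta)$ for $\beta\le b$, and $1+|b|H(\beta)/\varphi(\beta)$ for $\beta\ge b$. It is nonincreasing in $\beta$, so $B$ is a convex function of $H$. The second claim is the tangent inequality at $\beta=b$.

(b) Write $Z_{1,2}=c_+U\pm c_-V$, where $U,V$ are independent standard normals and $c_\pm^2=(1\pm\rho)/2$. Then

$$\min(Z_1-\beta,\ Z_2-\beta')=c_+(U-\xi)$$

for a function $\xi$ of $V$. Since $\phi(x)\phi(y)\ge\phi(\min(x,y))^2$ and $c_+^2\ge\rho$,

$$\Pi=\langle H(\xi)\rangle,\qquad F\ge\rho\langle M_2(\xi)\rangle.\tag{8}$$

The first claim follows from $H(\xi)\le\frac{b^2+5}2M_2(\xi)+H(b)$. This inequality is trivial for $\xi\ge b$ and follows from Eq 7 for $0<\xi<b$. For $\xi\le0$ it follows from $M_2=H-\xi M_1\ge H$.

For the second claim, (a) with $b=0$ and Cauchy–Schwarz give $H(\xi)\le F(\xi,0;1)\le\sqrt{M_2(\xi)/2}$. Now apply Jensen's inequality to Eq 8.

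(c) Here $\xi=(\beta+c_-|V|)/c_+$, so $\beta(\xi-\beta)\to0$ for each $V$. Fatou's lemma and Eqs 7–8 give the lower bounds. The upper bounds follow from $\Pi\le H$ and $F\le M_2$. ∎

### Bounds on the two-replica equation

The function $K$ is the increasing limit of its Picard iterates. Hence $K\le\bar K$ for every nonnegative $\bar K$ with $\bar K\ge1+g^2\int_0^t\int_0^sP\bar K$. Since $K$ is nondecreasing in each argument, we also have

$$K(t',t')\ge K(t,t)\Big(1+g^2\iint_{[t,t']^2}P\Big)\qquad(t'\ge t).\tag{9}$$

Define the nonnegative functions $A=\partial_t\partial_sC/C=g^2Q/C$ and $D=\partial_tC\,\partial_sC/C^2$.

**Lemma 2.** *Let $\alpha\ge1$ and $d\ge0$. If a state satisfies $g^2P\le\alpha A+\alpha(\alpha-1)D+d^2$ for all $t,s\ge0$, then $\lambda_1\le\alpha+d-1$.*

*Proof.* Let $\bar K=(C/C(0,0))^\alpha e^{d(t+s)}$. Differentiation gives

$$\partial_t\partial_s\bar K\ge\big(\alpha A+\alpha(\alpha-1)D+d^2\big)\bar K\ge g^2P\bar K.$$

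Also $\bar K(t,0)+\bar K(0,s)-\bar K(0,0)\ge1$. Integrating shows that $K\le\bar K$. Finally, $C(t,t)=O(e^{2t})$. ∎

### Arbitrary input

#### Proof of Theorem 1

Fix $b\le0$ and take $B$ from Lemma 1(a). Put

$$a(t)=\frac{\langle B(\beta_t)\rangle}{\sqrt{M_2(b)}}>0.$$

We first show that for every continuous $w\ge0$ on $[0,T]$,

$$\iint w(t)w(s)Q(t,s)\ge\iint w(t)a(t)\,w(s)a(s)\,C(t,s).\tag{10}$$

We may assume $w\ne0$. Set $\Psi=\int we^t\phi(h)\,dt$ and $X=\int wae^t\tilde h\,dt$. Let $\|\cdot\|$ denote the root mean square, and put $Y=X/\|X\|$.

The variable $Y$ is standard normal, and $(\tilde h,Y)$ is independent of $v$. The correlation $\rho_t$ between $Y$ and $\tilde h(t)$ is nonnegative because $C>0$. Cauchy–Schwarz and Lemma 1(a) give

$$\|\Psi\|\ge\frac{\langle\Psi\,\phi(Y-b)\rangle}{\sqrt{M_2(b)}}\ge\int w(t)a(t)\Sigma_t\rho_t\,dt=\langle XY\rangle=\|X\|.$$

This is Eq 10.

Next let $w_n(t)=(\int_t^Ta)^n/n!$ and $q_n=\iint w_n(t)w_n(s)Q(t,s)$. Insert $C\ge C(0,0)+g^2\int_0^t\int_0^sQ$ into Eq 10. Since $\int_t^Tw_na=w_{n+1}(t)$, we get

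$$q_n\ge C(0,0)\,w_{n+1}(0)^2+g^2q_{n+1}.$$

Iterating from $C(T,T)\ge C(0,0)+g^2q_0$ yields

$$C(T,T)\ge C(0,0)\,\mathcal I\Big(g\int_0^Ta\Big),\qquad \mathcal I(z)=\sum_{n\ge0}\frac{z^{2n}}{n!^2}.$$

Now $\log\mathcal I(z)\sim2z$ and $C(T,T)=O(e^{2T})$. Therefore

$$\limsup_{T\to\infty}\frac1T\int_0^T\langle B(\beta_t)\rangle\,dt\le\frac{\sqrt{M_2(b)}}g.\tag{11}$$

Recall that $p(t)=\langle H(\beta_t)\rangle$.

- For $g\le\sqrt2$, take $b=b_g$. The right side of Eq 11 is $M_2(b_g)$, and the tangent inequality of Lemma 1(a) bounds the upper time average of $p$ by $H(b_g)$.
- For $g\ge\sqrt2$, take $b=0$. Then $B\ge H$, and the right side is $1/(\sqrt2g)$.

This proves the first bound. Since $P(t,s)\le\sqrt{p(t)p(s)}$, the Picard series for $K$ gives $K(T,T)\le\mathcal I(g\int_0^T\sqrt p)$. Jensen's inequality then gives $\lambda_1\le g\sqrt{p_g}-1$. This last step is the non-stationary form of the bound in [4].

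For $g\le\sqrt2$, a time-independent $\tilde h$ with variance $\sigma^2$ and $m=-b_g\sigma$ solves Eq 3. This is the fixed point of [7], and Eq 2 determines $\sigma>0$ from $I_0>0$. It has $P\equiv p_g$, so both bounds are equalities. For $g<\sqrt2$ we have $b_g<0$, and hence $g^2H(b_g)<g^2M_2(b_g)=1$. ∎

#### Proof of Theorem 2(a)

For $\sqrt2\le g\le e^5$, Theorem 1 gives $\lambda_1\le(g/\sqrt2)^{1/2}-1$. This bound is convex in $\log g$ and lies below $2\log g$ at both endpoints.

For $g\ge e^5$, take $b^2=4\log g-7\ge13$. Then $g^2H(b)\le e^{7/2}/\sqrt{26\pi}<4$, so Lemma 1(b) gives

$$g^2\rho\Pi\le(2\log g-1)\,g^2F+4\rho.\tag{12}$$

Averaging over $v$ yields $g^2P\le(2\log g-1)A+4$. Apply Lemma 2 with $\alpha=2\log g-1$ and $d=2$. ∎

#### Proof of Theorem 5

Let $W_k$ solve $W_k=1+\frac12\sum_lg_{kl}^2\int_0^t\int_0^sW_l$. Its Picard series and the spectral radius formula give $W_k(t,t)\le e^{(\sqrt2g+o(1))t}$.

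Put $c_0=\min_kC_k(0,0)$. By Lemma 1(b), $Q_l\ge2P_l^2C_l$. Cauchy–Schwarz therefore gives

$$\sqrt{C_kW_k}\ge\sqrt{c_0}+\sum_lg_{kl}^2\int_0^t\!\int_0^sP_l\sqrt{C_lW_l}.$$

By Picard iteration, $K_k\le\sqrt{C_kW_k/c_0}$. The claim follows because $C_k(t,t)=O(e^{2t})$. ∎

### Constant input

#### Proof of Theorem 2(b)

We retain the term $D$ in Lemma 2 and estimate it using the conserved energy of [1].

In a stationary state with $\delta I=0$, the threshold $\beta$ is a constant and $\rho$ depends only on $\tau=t-s$. Put $G(r)=g^2F(\beta,\beta;r)$. Eq 3 gives

$$\rho-\rho''=G(\rho),\qquad A=G(\rho)/\rho,\qquad D=1-\rho'^2/\rho^2.$$

Let $r_0=\inf\rho\ge0$. At minimizers of $\rho(\tau)+\tau^2/n$, as $n\to\infty$, we have $\rho\to r_0$, $\rho'\to0$ and $\rho''\ge-2/n$. Thus $G(r_0)\le r_0$. Evaluating the conserved energy along the same sequence gives

$$\rho^2-\rho'^2=r_0^2+2\int_{r_0}^\rho G.$$

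Let $\alpha=\log g$. Since $G'=g^2\Pi$, Eq 12 implies $(rG(r))'\le2\alpha G(r)+4r$. Integration from $r_0$ to $\rho$ gives

$$\rho G(\rho)\le r_0^2+\alpha(\rho^2-\rho'^2-r_0^2)+2\rho^2\le\alpha(\rho^2-\rho'^2)+2\rho^2.$$

Thus $A\le\alpha D+2$, and so

$$g^2P\le(2\alpha-1)A+4\le\alpha A+\alpha(\alpha-1)D+2\alpha+2.$$

Lemma 2 gives $\lambda_1\le\alpha+\sqrt{2\alpha+2}-1\le\alpha+\sqrt{2\alpha}$. ∎

### Common input

We prove Theorem 3 in four steps. Throughout, $g$ is large and all $o(1)$ terms are uniform in time.

#### Step 1: construction

Set

$$b=2\sqrt{\log g}-2,\qquad L=\lceil\sqrt b\,\rceil,\qquad\varepsilon=b^{-1/4},\qquad\delta=2\varepsilon/b^2.$$

We prescribe a deterministic threshold $\beta\in[b,b+3]$ and recover the mean as $m=-\beta\sigma$. In this section $t$ and $s$ denote a new clock. The physical time at clock time $t$ is

$$\mathcal T(t)=\int_0^t\frac{\sqrt\varepsilon}{g\sqrt{H(\beta_s)}}\,ds,$$

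so that $\sigma_t=\Sigma_te^{-\mathcal T(t)}$. Write $H_t=H(\beta_t)$ and take $\sigma_0=1$. Eq 3 becomes

$$C=1+\delta\iint\Sigma\Sigma\,\psi,\qquad K=1+\varepsilon\iint\chi K,\tag{13}$$

where

$$\psi(t,s)=\frac{b^2F(\beta_t,\beta_s;\rho)}{2\sqrt{H_tH_s}},\qquad\chi(t,s)=\frac{\Pi(\beta_t,\beta_s;\rho)}{\sqrt{H_tH_s}}.$$

Cauchy–Schwarz and Eq 7 give $\psi\le1$.

For a given continuous $\beta$, Picard iteration solves Eq 13 globally. Indeed, the iterates for $C$ are covariance kernels with diagonal at least one. They are locally uniformly bounded because $\psi\le1$, and the integrand is locally Lipschitz in $C$ because $|\partial_\rho F|\le1$.

Call $[n,n+1]$ episode $n$, and assign it the level

$$b_n=b+\frac{n\bmod L}L+2\cdot1_{\{\sigma_n>1\}}.$$

On the *ramp* $[n,n+L^{-2}]$, let $\beta$ move linearly from $b_{n-1}$ to $b_n$, with $b_{-1}=b_0$. On the rest of the episode, the *plateau*, let $\beta=b_n$. This recursion is deterministic, so it defines a waveform independent of the couplings.

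We need one further estimate:

$$\psi(t,s)\le5\exp\Big[-\max\Big(\frac{b|\beta_t-\beta_s|}4,\ \frac{b^2(1-\rho(t,s))}8\Big)\Big].\tag{14}$$

Hölder's inequality gives $F\le\Pi^{1/2}M_4(\beta_t)^{1/4}M_4(\beta_s)^{1/4}$, so $\psi\le\sqrt{6\chi}$ by Eq 7. From $\Pi\le\min(H_t,H_s)$ and Eq 6 we get $\chi\le e^{-b|\beta_t-\beta_s|/2}$. With $\bar\beta=(\beta_t+\beta_s)/2$, Eq 6 also gives

$$\Pi\le\Pr(Z_1+Z_2>2\bar\beta)\le H(\bar\beta)e^{-b^2(1-\rho)/4}.$$

Finally, $H(\bar\beta)/\sqrt{H_tH_s}\le(1+o(1))e^{9/8}\le4$. Together these prove Eq 14.

#### Step 2: minimal growth in an episode

Let $\Delta_n=\log(\Sigma_{n+1}/\Sigma_n)$. By Eq 13,

$$(\log\Sigma_t)'=\delta\int_0^t\frac{\Sigma_s}{\Sigma_t}\psi(t,s)\,ds.\tag{15}$$

Suppose $\Delta_n\le\delta$. Then Eq 5 gives $b^2(1-\rho)\le2\varepsilon$ within episode $n$. By Lemma 1(c),

$$\psi(t,s),\ \chi(t,s)\ge1-o(1)\quad\text{for }t,s\text{ in the plateau of episode }n.\tag{16}$$

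Eq 15 then gives $\Delta_n\ge(\frac12-o(1))\delta$. Hence $\Delta_n\ge\delta/4$ in all cases.

#### Step 3: earlier episodes contribute little

Define

$$R(t)=\sup_{0\le s\le\lfloor t\rfloor}\int_0^s\frac{\Sigma_{s'}}{\Sigma_s}\psi(t,s')\,ds'.$$

We show by continuity that

$$1-\rho(t,s)\ge\tfrac1{40}\min\big(\delta(t-s),1\big)\quad\text{whenever }t-s\ge L-1.\tag{17}$$

Assume Eq 17 for all $t<T$. This assumption is vacuous for $T=L-1$. Let $t<T$ lie in episode $n$, and split the integral defining $R(t)$ into two parts.

*The preceding $L-1$ episodes.* Their levels differ from $b_n$ by at least $1/L$. If $t$ is on a plateau, they contribute at most $5Le^{-b/(4L)}+1/L$, by Eq 14 on their plateaus and $\psi\le1$ on their ramps. If $t$ is on a ramp, they contribute at most $L$.

*All earlier times.* Here Eqs 14 and 17 give

$$\psi(t,s')\le5e^{-\varepsilon(t-s')/160}+5e^{-b^2/320}.$$

Step 2 also gives $\int_0^s(\Sigma_{s'}/\Sigma_s)\,ds'\le5/\delta$.

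Consequently, the integral of $R$ over the part of any episode before $T$ is at most

$$r:=5Le^{-b/(4L)}+\frac2L+\frac{800}\varepsilon e^{-\varepsilon(L-1)/160}+\frac{25}\delta e^{-b^2/320}=o(1).\tag{18}$$

For $t\ge\lceil s\rceil$, differentiating Eq 13 gives

$$\partial_t\rho(t,s)\le-(\log\Sigma_t)'\rho(t,s)+\delta R(t).$$

A full episode thus takes $\rho$ to at most $e^{-\delta/4}\rho+\delta r$, and a partial episode adds at most $\delta r$. For large $g$ we have $\delta r\le\frac12(1-e^{-\delta/4})$. If $[s,t]\subset[0,T]$ contains $j$ full episodes, it follows that

$$1-\rho(t,s)\ge\tfrac12(1-e^{-j\delta/4})-\delta r.$$

When $t-s\ge L-1$ we have $j\ge(t-s)/2$. Using $1-e^{-y/8}\ge\min(y,1)/10$, we recover Eq 17 for all $t\le T$, with $1/30$ in place of $1/40$. By continuity, Eq 17 extends beyond $T$. It therefore holds at all times, and so does the bound in Eq 18.

#### Step 4: bounded activity and the exponent

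In episode $n$, Eq 15 gives $(\log\Sigma_t)'\le\delta(t-n+R(t))$. Hence

$$\delta/4\le\Delta_n\le(\tfrac12+r)\delta\le\delta.\tag{19}$$

If $\sigma_n>1$, then $b_n\ge2\sqrt{\log g}$ and $g^2H(b_n)\le\frac12$. The episode lasts at least $\sqrt\varepsilon>\delta$ in physical time, so $\sigma_{n+1}<\sigma_n$.

If $\sigma_{n-1}\le1$ and $\sigma_n\le1$, then $\beta\le b+1$ throughout episode $n$. Since $g^2H(b+1)=e^{(1+o(1))b}$, the episode lasts less than $\delta/4$ in physical time, so $\sigma_{n+1}>\sigma_n$.

For fixed $g$, the change of $\log\sigma$ within an episode is uniformly bounded. The two cases above therefore keep $\sigma$ bounded above and away from zero, and the same holds for $\nu=\sigma M_1(\beta)$. The function $R$ is bounded, so $m=-\beta\sigma$ is bounded and Lipschitz in physical time. The assertions about the input follow from Eq 2.

By Eq 19, Eq 16 holds in every episode. Eq 9 then gives $\log K(n,n)\ge(1-o(1))\varepsilon n$. The physical time $\mathcal T(n)=\log\Sigma_n-\log\sigma_n$ tends to infinity and is at most $(\frac12+r)\delta n+O_g(1)$. Thus

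$$\lambda_1+1\ge(1-o(1))\frac\varepsilon\delta=(2-o(1))\log g.$$

Theorem 2(a) supplies the matching upper bound. ∎

### Independent input

We prove Theorem 4. Let $\omega=2\pi f$. In a stationary state $m$ and $\sigma$ are constant, and $v$ is a sinusoid with uniform phase and amplitude $I_1/\sqrt{1+\omega^2}$. The covariance $c(\tau)=\sigma^2\rho(\tau)$ obeys

$$c(\tau)=\frac{g^2}2\int_{\mathbb R}e^{-|\tau-\tau'|}\langle\phi(h(0))\phi(h(\tau'))\rangle\,d\tau'.\tag{20}$$

At $\tau=0$, the right side is $g^2\|\int_0^\infty e^{-s}\phi(h(-s))\,ds\|^2$. It lies between $g^2\nu^2$ and $g^2\langle\phi(h)^2\rangle$.

#### Existence

Given a covariance $c$, choose the unique $m$ for which $\langle\phi(h)\rangle=\nu$. The right side of Eq 20 then defines a new covariance, with Lipschitz constant at most $g^2\langle\phi(h)^2\rangle$.

As $\sigma\to\infty$, the rate constraint forces $m/\sigma\to-\infty$, so $\langle\phi(h)^2\rangle=o(\sigma^2)$. For large $c_*$, the map therefore preserves the set of $c_*$-Lipschitz covariances with $g^2\nu^2\le c(0)\le c_*$. Under locally uniform convergence, this set is convex and compact and the map is continuous.

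The Schauder–Tychonoff theorem gives a fixed point. It satisfies Eq 2 with $I_0=J_0\nu+m/\sqrt N$.

#### Neurons are active in short windows

In any stationary state, the threshold at phase $\vartheta\in[-\pi,\pi]$ has the form

$$\beta(\vartheta)=b+\kappa(1-\cos\vartheta),\qquad\kappa=\frac{g^\gamma\nu}{\sigma\sqrt{1+\omega^2}}=\frac{g^\gamma\langle M_1(\beta)\rangle}{\sqrt{1+\omega^2}}.\tag{21}$$

Since $\sigma\ge g\nu$, we have $\kappa\le g^{\gamma-1}$. Thus $\beta\le b+1$ for $|\vartheta|\le g^{-(\gamma-1)/2}$. The bound on the active fraction in Theorem 1 gives $H(b+1)=O(g^{(\gamma-3)/2})$, so $b\to\infty$.

Eq 20 gives $\langle M_2(\beta)\rangle\ge g^{-2}$. For large thresholds, $M_2\le M_1\le H$. Hence $b^2\le4\log g$ and $\kappa\ge g^{\gamma-2}/\sqrt{1+\omega^2}$. The width

$$w=\sqrt{2/(\kappa b)}$$

therefore decays at least as fast as a negative power of $g$.

For fixed $y$ we have $\beta(wy)=b+(y^2+o(1))/b$. Eq 6 and the inequality $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ also give

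$$H(\beta(wy))\le H(b)e^{-4y^2/\pi^2}\qquad(|wy|\le\pi).\tag{22}$$

#### The variance equation

Put $S=g^2w^2H(b)/(\pi\omega)$. In Eq 20 at $\tau=0$, bound $F$ by its value at $\rho=1$. Parametrize the two phases as $wy,wy'\in[-\pi,\pi]$, so that the lag is $w(y'-y)/\omega+n/f$ with $n\in\mathbb Z$.

The sum of the exponential weights over $n$ is bounded and tends to $\coth\frac1{2f}$. Conditional on $Z>b$, the variable $b(Z-b)$ has density proportional to $e^{-z-z^2/(2b^2)}$. Therefore

$$\frac{b^2}{H(b)}F\big(\beta(wy),\beta(wy');1\big)\to\int_0^\infty e^{-z}\phi(z-y^2)\phi(z-y'^2)\,dz.$$

Cauchy–Schwarz and Eqs 7 and 22 provide an integrable majorant in $(y,y')$. The limit has integral $\int_0^\infty e^{-z}(\frac43z^{3/2})^2dz=\frac{32}3$. By dominated convergence,

$$1\le(1+o(1))\frac{8S}{3b^2}\coth\frac1{2f}.\tag{23}$$

#### The exponent

For bounded $y,y'$ and $n=0$, the lag is $O(w)$. Eq 5 then gives $b^2(1-\rho)\to0$. Lemma 1(c), applied at the larger threshold, yields

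$$\Pi\ge(1-o(1))H(b)e^{-\max(y^2,y'^2)}.$$

The last factor has integral $4$ over the plane. With $\ell=\sqrt w\gg w$, Fatou's lemma gives

$$g^2\iint_{[0,\ell]^2}P=g^2\int_{-\ell}^\ell(\ell-|\tau|)P(\tau)\,d\tau\ge(2-o(1))\ell S.$$

Applying Eq 9 to successive intervals of length $\ell$, we obtain

$$\lambda_1+1\ge\frac1{2\ell}\log\big(1+(2-o(1))\ell S\big).$$

Since $\ell\log g\to0$, Theorem 2(a) forces $S=O(\log g)$. We may therefore linearize the logarithm, and Eq 23 gives

$$\lambda_1+1\ge(1-o(1))\tfrac38b^2\tanh\tfrac1{2f}.\tag{24}$$

It remains to bound $b$ from below. The estimate $S=O(\log g)$ gives $H(b)\le\kappa g^{-2+o(1)}$. Eqs 7, 21 and 22 give

$$\kappa=O\big(g^\gamma wH(b)\big)\le g^{\gamma-2+o(1)}\sqrt\kappa.$$

Hence $\kappa\le g^{2\gamma-4+o(1)}$ and $H(b)\le g^{2\gamma-6+o(1)}$. It follows that $b^2\ge(12-4\gamma-o(1))\log g$, and Eq 24 gives the stated bound. The argument applies to every sequence of stationary states with $g\to\infty$, so the bound is uniform. ∎
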